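# AVERAGE QUANTILE DERIVATIVES WITHOUT A CONDITIONAL DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limit theory for the weighted average quantile derivative (AQD) divides by the conditional density of the outcome at the quantile. We develop a theory that needs no such density, so the outcome may be discrete, censored, singular, or have gaps. We assume that the conditional distribution function is smooth in the covariates, that the covariate density is smooth with exponential tails, and that the quantiles grow at most polynomially. The weight is the covariate density or a known smooth function dominated by it. We construct a confidence interval with uniform asymptotic coverage over this whole class. At regular quantile levels, which include almost every level of a piecewise smooth law, the interval is asymptotically a Wald interval unless the variance degenerates. In the classical case it has the efficient length. At regular levels we also find the local minimax rate over Sobolev-type neighborhoods of each sufficiently smooth, nondegenerate law. With $d$ covariates and smoothness $s>\frac32\max(d,2)$, it lies between $n^{-1/2}$ and $n^{-1/2+1/(4s)}$, and one bandwidth attains it for every type of outcome. The rate is $n^{-1/2}$ exactly when a measure that replaces the weighted reciprocal density is square integrable.

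## 1. INTRODUCTION

Let $Q(\tau|x)$ be the $\tau$th conditional quantile of an outcome $Y$ given covariates $X\in\mathbb R^d$ with density $f$. The *weighted average quantile derivative* (AQD) in the direction of a unit vector $v$ is

$$\beta\equiv\frac{d}{dt}\,\mathbb E\big[W(X)Q(\tau|X+tv)\big]\Big|_{t=0}=-\int Q(\tau|x)\,\partial w(x)\,dx,\tag{1}$$

where $w=Wf$ and $\partial=v'\nabla$. When $Q$ is smooth, $\beta=\mathbb E[W(X)\partial Q(\tau|X)]$. This is the nonparametric quantile regression coefficient of Chaudhuri, Doksum, and Samarov (1997). Lee (2022) estimates it over the entire support of $X$ and treats the density weight $W=f$ of Powell, Stock, and Stoker (1989).

The influence functions in these papers contain $1/f_Y(Q(\tau|x)|x)$, the reciprocal conditional density. Lee handles it by trimming where the joint density at the quantile is small and assuming that the trimmed part is negligible. But (1) is well defined when this density is zero or does not exist. We ask what can be learned about $\beta$ in that case.

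For a single quantile, a vanishing density leads to slow rates and nonnormal limits (Knight, 1998). An average over covariates behaves better. Write $F(y|x)$ for the conditional distribution function. Errors in estimating $F$ displace the surface $\{F(y|x)=\tau\}$. The classical argument measures the displacement along $y$ and divides by $f_Y$. It can also be measured along $x$, dividing by $|\nabla_xF|$. A density is therefore needed only where the covariates do not move the distribution. There, the linearization error can be bounded from the data.

We prove three results. All assume smoothness of order $s>\frac32\max(d,2)$ in the covariates, together with the tail and weight conditions of Assumption 1.

First, we give a confidence interval with uniform asymptotic coverage that requires no continuity of $F$ in $y$ and no condition on its level sets (Theorem 1).

Second, this robustness has no first-order cost at *regular* levels $\tau$, provided the variance does not degenerate. There an untrimmed plug-in estimator is asymptotically normal, and the interval is asymptotically its Wald interval (Theorem 2). Almost every level of a piecewise smooth law is regular, even with atoms, gaps, and zeros of the density (Proposition 1).

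Third, at a regular level we determine the local minimax rate around each nondegenerate law whose derivatives up to order $s$ obey pointwise bounds (Theorem 3). The bandwidth $n^{-1/(2s)}$ attains this rate whatever the type of outcome. The theorem gives a necessary and sufficient condition for root-$n$ estimation.

These results draw on three literatures. The AQD theory of Chaudhuri et al. (1997), Belloni et al. (2019), and Lee (2022) assumes a conditional density. Our covariate conditions are not nested with theirs, and we do not seek the weakest smoothness order.

For discrete outcomes, Machado and Santos Silva (2005) and Geraci and Farcomeni (2022) model jittered quantiles and mid-quantiles. Chernozhukov et al. (2020) keep the usual quantile and invert a uniform band for the distribution function. Their method allows any outcome, but a band for a nonparametric $F(y|x)$ does not have root-$n$ width. With distribution-valued outcomes, Van Dijcke and Wüthrich (2026) allow atoms within groups by placing regularity conditions on an average quantile function.

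The closest technique is the linearization of an integral over a contour set; see Kim and Pollard (1990), Chernozhukov, Fernández-Val, and Luo (2018), Qiao (2021), and Chen and Gao (2026). Our Lemma 2 is a quantitative version of it. For binary $Y$ and known $w$, (1) is one such integral. Chen and Gao obtain its minimax rate $n^{-s/(2s+1)}$ over Hölder classes and its asymptotic normality, assuming a nonvanishing gradient on the contour. A general outcome generates a continuum of contours. Their relative position determines the rate, and some of them typically have critical points. Our coverage result assumes nothing about these contours.

Section 2 gives applications and Section 3 defines the procedures. Section 4 states the results, and Section 5 concludes. The Appendix contains the proofs.

## 2. APPLICATIONS

Consider the index model

$$Y=T(X'\theta+V),\qquad Q_V(\tau|X)=0,\qquad|\theta|=1,\tag{2}$$

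where $T$ is unknown, nondecreasing, and left-continuous. It contains transformation models, censored and ordered responses, and the binary model of Manski (1985) and Horowitz (1992). Here $Q(\tau|x)=T(x'\theta)$, so

$$\beta=v'\theta\iint w(t\theta+z)\,dz\,dT(t),$$

with $z$ ranging over the orthogonal complement of $\theta$. If the integral is positive, the AQD identifies $\theta$. Jumps of $T$ contribute to (1), although the pointwise derivative of $Q$ misses them.

Jumps also arise when $Y$ has a density. A tax notch or a fixed cost of work leaves a gap in the distribution of earnings or hours, as with $T(t)=t+\mathbf 1\{t>0\}$. The conditional density at the quantile can then be bounded away from zero for almost every $x$. The classical variance formula is finite, yet Theorem 3 shows that root-$n$ estimation is impossible.

Some laws allow no shrinking interval at all. Suppose $Y$ is binary and $P(Y=0|X=x)\equiv\tau$. An arbitrarily small smooth reduction of this probability on a ball where $\partial w>0$ changes $\beta$ by a fixed amount. A uniformly valid procedure has to recognize such cases from the data.

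## 3. ESTIMATION

We observe an i.i.d. sample $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, and fix $\tau\in(0,1)$. Put

$$b_n=\exp\{(\log n)^{1/4}\},\qquad a_n=\exp\{(\log n)^{1/2}\},\qquad r=n^{-1/3}.$$

Thus $b_n$ eventually exceeds every power of $\log n$, $a_n$ eventually exceeds every power of $b_n$, and $a_n=n^{o(1)}$.

With $K_h=h^{-d}K(\cdot/h)$, the first step computes

$$\hat f(x)=\frac1n\sum_iK_h(x-X_i),\qquad\hat F(y|x)=\frac{\sum_iK_h(x-X_i)\mathbf 1\{Y_i\le y\}}{n\hat f(x)},$$

$$\hat Q(t|x)=-b_n+\int_{-b_n}^{b_n}\mathbf 1\{\hat F(y|x)<t\}\,dy.$$

We set $\hat Q=0$ where $\hat f\le0$. This is a clipped version of the rearranged inverse of Chernozhukov, Fernández-Val, and Galichon (2010). The second step is

$$\hat\beta=-\int\hat Q(\tau|x)\,\partial\hat w(x)\,dx,\tag{3}$$

where $\hat w=\hat f^2$ for the density weight and $\hat w=W\hat f$ for a known weight. The estimator uses no trimming function and no smoothing in $y$.

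The critical value comes from random half samples (Hartigan, 1969). Keep each observation independently with probability $1/2$, and recompute (3) with the same $h$ and $b_n$ to get $\hat\beta^*$. Let $\hat c$ be the $(1-\alpha)$ quantile of $|\hat\beta^*-\hat\beta|$ given the data.

We add an allowance for nonlinearity. It is computed on the set where the covariates appear not to move $F$ near the quantile:

$$\hat{\mathcal F}=\{x:\hat f(x)\ge r/2,\ \hat u(x)\le3/b_n\},\qquad\hat u(x)=\inf_y\big\{|\hat F(y|x)-\tau|+|\nabla\hat F(y|x)|\big\}.$$

Throughout, $\nabla$ and $\partial$ act on $x$ with $y$ held fixed. For $x\in\hat{\mathcal F}$, let $\hat\rho=b_n^2r/\hat f(x)^{1/2}$ and $\hat I(x)=\big(\hat Q(\tau-\hat\rho|x),\hat Q(\tau+\hat\rho|x)\big]$. Define a slope and a departure from linearity by

$$\hat m=\min\Big\{b_n,\frac{|\hat I(x)|}{2\hat\rho}\Big\},\qquad\hat D(x)=\sup_{|t|\le\hat\rho}\big|\hat Q(\tau+t|x)-\hat Q(\tau|x)-t\hat m\big|.$$

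Let $\hat p(x,I)$ count the observations with $|X_i-x|\le h$ and $Y_i\in I$. The allowance and the interval are

$$\hat N=\int_{\hat{\mathcal F}}\Big\{\hat f(x)\hat D(x)+\frac{\hat p(x,\hat I(x))^{1/2}}{nh^d}\Big\}dx,\qquad CI=\hat\beta\pm\Big(\hat c+a_n\hat N+\frac1{a_n\sqrt n}\Big).\tag{4}$$

## 4. ASYMPTOTIC PROPERTIES

Let $\bar d=\max(d,2)$ and fix an integer $s>3\bar d/2$. For $C_0\ge2$, put $A(x)=C_0(1+|x|)^{C_0}$. We write $D^j$ for the array of $j$th derivatives in $x$, and $Q(x)=Q(\tau|x)$.

**Assumption 1.** The functions $f$ and $F(y|\cdot)$ are $C^s$ on $\mathbb R^d$, and the following hold for all $x$ and $y$.

(i) $f(x)\le C_0e^{-|x|/C_0}$. For $j=1,2$, $|D^jf|\le Af^{1-j/s}$ and $|D^jF|\le A$.

(ii) $|D^sf|+|D^s(fF)|\le A+f^{1/2}M$ for a function $M(x)\ge0$ with $\|M\|_{L^2}\le C_0$.

(iii) $F(-A(x)|x)<\tau-1/A(x)$ and $F(A(x)|x)>\tau+1/A(x)$.

(iv) Either $W=f$, or $W$ is a known $C^2$ function with $|D^jW|\le Af^{1-j/s}$ for $j=0,1,2$.

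Call this class of laws $\mathcal P(C_0)$. It allows Gaussian covariates, and densities such as $c(1-|x|^2)_+^{s+1}$ that vanish on the boundary of their support. It imposes no moment of $Y$ and no continuity in $y$. Smoothness in $x$ does exclude atoms whose location moves with $x$.

**Assumption 2 (Kernel and bandwidth).** $K$ is symmetric, $C^2$, and supported in the unit ball. It integrates to one, and its moments of orders $1,\dots,s-1$ vanish. For some $\epsilon>0$ and all large $n$, $n^{-1/(3\bar d)+\epsilon}\le h\le n^{-1/(2s)}$.

### 4.1. Uniform Coverage

**THEOREM 1.** *Let Assumption 2 hold with $nh^{2s}\le a_n^{-4}$. For every $C_0$,*

$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P(C_0)}P\big(\beta(P)\in CI\big)\ge1-\alpha.$$

The interval does not use $C_0$.

### 4.2. Regular Quantile Levels

**Assumption 3 (Regular level).** Whenever $|F(y|x)-\tau|+|\nabla F(y|x)|\le1/A(x)$, the function $F$ is $C^2$ on the ball of radius $1/A(x)$ around $(x,y)$ in $\mathbb R^{d+1}$. On that ball, its first and second derivatives are bounded by $A(x)$, and $f_Y\equiv\partial F/\partial y\ge1/A(x)$.

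Let $\mathcal R(C_0)$ be the class satisfying Assumptions 1 and 3. If the covariates always move $F$ near the quantile, Assumption 3 is vacuous and the outcome may be of any type. The assumption is also generic among piecewise smooth laws.

**PROPOSITION 1.** *Let $J\subset\mathbb R$ have at most $C_0t^{C_0}$ points in $[-t,t]$ for each $t\ge1$. For each component $I$ of $\mathbb R\setminus J$, suppose that $F$ agrees on $\mathbb R^d\times I$ with some $F_I\in C^{d+2}(\mathbb R^{d+1})$ whose derivatives up to order $d+2$ are bounded by $C_0(1+|x|+|y|)^{C_0}$. Then, for almost every $\tau$, if Assumption 1(iii) holds with some constant, Assumption 3 holds with a possibly larger one.*

At a regular level, the reciprocal density is replaced by a measure $\Lambda$ on $S=\{(x,y):F(y|x)=\tau\}$:

$$\int g\,d\Lambda=\int\!\!\int_{\{x:F=\tau,\ \nabla F\ne0\}}\frac{g(x,y)}{|\nabla F(y|x)|}\,d\mathcal H^{d-1}(x)\,dy+\int_{S_0}\frac{g(x,Q(x))}{f_Y(Q(x)|x)}\,dx.\tag{5}$$

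Here $\mathcal H^{d-1}$ is surface measure, and $S_0=\{x:F(Q(x)|x)=\tau,\ \nabla F(Q(x)|x)=0\}$. Let $\mu$ be the $x$-marginal of $\Lambda$. With a smooth positive conditional density, the coarea formula gives $\mu(dx)=dx/f_Y(Q(x)|x)$. In general $\mu$ can be singular.

Let $k_W=2$ for the density weight and $k_W=1$ for a known weight. Define

$$\phi=-\frac{\partial w}{f},\qquad\gamma(x)=-k_WW(x)\,\partial F(Q(x)|x),\qquad\lambda=\{\tau(1-\tau)\phi^2+\gamma^2\}^{1/2},$$

with $\phi=0$ where $f=0$. The difficulty of estimation is measured by

$$\nu=f^{1/2}\lambda\,\mu,\qquad\mathcal E(h)=h^{-d}\iint\mathbf 1\{|x-x'|\le h\}\,\nu(dx)\,\nu(dx').\tag{6}$$

We write $\nu\in L^2$ if $\nu$ has a square integrable Lebesgue density. Finally, let

$$\psi_h(Z)=\int K_h(x-X)\big\{\phi(x)(\tau-\mathbf 1\{Y\le y\})+\gamma(x)\big\}\,\Lambda(dx,dy),\qquad\sigma_h^2=\operatorname{Var}\psi_h(Z).\tag{7}$$

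**THEOREM 2 (Linear representation).** *Let Assumption 2 hold, and let $\mathbb P_n$ be the empirical measure.*

*(a) Uniformly over $\mathcal R(C_0)$, we have $1+\sigma_h^2\asymp1+\mathcal E(h)\le C/h$ and, with probability tending to one,*

$$\big|\hat\beta-\beta-(\mathbb P_n-P)\psi_h\big|\le Ch^s(1+\sigma_h)+n^{-1/2-\epsilon/3}.$$

*(b) Fix $P\in\mathcal R(C_0)$. If $\nu\notin L^2$, then $\sigma_h\to\infty$. If $\nu\in L^2$, let $m_0$ be the density of $\mathbf 1\{\lambda>0\}\mu$. Then $\psi_h$ converges in $L^2(P)$ to*

$$\psi_0(Z)=m_0(X)\big\{\phi(X)(\tau-\mathbf 1\{Y\le Q(X)\})+\gamma(X)\big\}.$$

*(c) Let $nh^{2s}\to0$. Along any sequence in $\mathcal R(C_0)$ with $\liminf\sigma_h>0$,*

$$\sqrt n(\hat\beta-\beta)/\sigma_h\Rightarrow\mathcal N(0,1),\qquad\sqrt n\,\hat c/\sigma_h\to_pz_{1-\alpha/2}.$$

*If also $nh^{2s}\le a_n^{-4}$, the half-length of $CI$ is $(z_{1-\alpha/2}+o_p(1))\,\sigma_h/\sqrt n$.*

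We call $P$ *degenerate* if $\nu\in L^2$ and $\operatorname{Var}\psi_0=0$. Part (c) applies to every other fixed law in $\mathcal R(C_0)$.

**Remark 1 (Efficiency).** When $m_0=1/f_Y$, the centered $\psi_0$ is the influence function in Theorems 4 and 5 of Lee (2022). It is the efficient one; see her Remark 1 and Newey and Stoker (1993). So (4) has the efficient length at classical laws in $\mathcal R(C_0)$ while remaining valid on all of $\mathcal P(C_0)$.

### 4.3. Optimal Rate and Bandwidth

Fix $P$ and put

$$h_n=n^{-1/(2s)},\qquad R_n=\big\{(1+\mathcal E(h_n))/n\big\}^{1/2}.$$

Let $\mathcal U_n$ consist of the laws $P'\in\mathcal R(2C_0)$ with $\mathrm{TV}(P'^n,P^n)\le1/2$. We measure difficulty at $P$ by its hardest local alternative, following Donoho and Liu (1991) and Cai and Low (2015).

**THEOREM 3 (Local minimax rate).** *Let $P\in\mathcal R(C_0)$ be nondegenerate, and let the derivative bounds in Assumption 1(i) hold at $P$ for $j=1,\dots,s$.*

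*(a) With $K$ as in Assumption 2 and $h=h_n$,*

$$\lim_{t\to\infty}\limsup_{n\to\infty}\sup_{P'\in\mathcal U_n}P'\big(|\hat\beta-\beta(P')|>tR_n\big)=0.$$

*(b) For each $\eta\in(0,1/2]$ there is $c>0$ such that, for large $n$, some $P'\in\mathcal R(2C_0)$ is mutually absolutely continuous with $P$ and satisfies*

$$\mathrm{TV}(P'^n,P^n)\le\eta,\qquad|\beta(P')-\beta(P)|\ge cR_n.$$

*Hence every estimator errs by at least $cR_n/2$ with probability at least $1/4$ under some law in $\mathcal U_n$. Root-$n$ estimation over $\mathcal U_n$ is possible if and only if $\nu\in L^2$.*

**Remark 2 (Interval length).** By (b), an interval with uniform asymptotic coverage over $\mathcal R(2C_0)$ has length at least $cR_n$ with $P$-probability at least $1-2\alpha-\eta-o(1)$. Take $h=(a_n^4n)^{-1/(2s)}$. Since $\mathcal E(h)\le(h_n/h)^d\mathcal E(h_n)$, the length of (4) is within a factor $n^{o(1)}$ of $R_n$. It has exactly that order if $\nu\in L^2$.

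**Remark 3 (Examples).** In (2), let $X$ be standard normal, $V$ normal and independent of $X$, $W=f$, and $v'\theta\ne0$. Let $T$ be nonconstant, and Lipschitz on each side of a bounded interval. Assumption 3 is vacuous for large $C_0$, and $\mu$ is proportional to $dT(t)\,dz$. Substitution in (6) gives the following orders.

| $T$ | Outcome | $1+\mathcal E(h)$ | $R_n$ |
|---|---|---|---|
| Lipschitz | continuous or censored | $1$ | $n^{-1/2}$ |
| $\mathrm{sgn}(t)\lvert t\rvert^{1/2}$ | density with a zero of order one | $\log(1/h)$ | $(\log n/n)^{1/2}$ |
| $t^{1/3}$ | density with a zero of order two | $h^{-1/3}$ | $n^{-1/2+1/(12s)}$ |
| has a jump | binary, ordered, or with a gap | $h^{-1}$ | $n^{-1/2+1/(4s)}$ |

The last rate is the Hölder rate $n^{-s/(2s+1)}$ with $s-1/2$ in place of $s$. The difference arises because Assumption 1(ii) allows a square integrable envelope.

## 5. CONCLUSION AND OUTLOOK

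Under Assumption 1, valid inference on the AQD needs no conditional density. At regular levels, an irregular outcome costs at most a factor $n^{1/(4s)}$ in the rate, and the bandwidth can be chosen without knowing the type of outcome.

Our results are asymptotic and concern a fixed $\tau$. The bandwidth uses $s$, and we have not calibrated $a_n$ and $b_n$ for finite samples. At levels that are not regular we prove coverage only. The shortest possible interval there remains to be found.

## APPENDIX

We first fix notation and state six lemmas. Part A proves the theorems, Part B the proposition, and Part C the lemmas.

**Notation.** Constants $C,c>0$ may change between lines. Outside Part B and the proof of Theorem 3, they depend only on $C_0,d,s,\tau,K,\epsilon$, and $\asymp$ means equality up to such constants. We write $\mathsf p(x)$ for a bound $C(1+|x|)^C$ and $\mathsf e(x)$ for a bound $Ce^{-|x|/C}$. Both $a\lesssim b$ and $a=\tilde O(b)$ mean $|a|\le b_n^Cb$. Statements hold for large $n$, and $P\in\mathcal P(C_0)$ throughout.

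Put $r_0=(nh^d)^{-1/2}$ and $\delta_n=r^2/h+r_0\sqrt r$. Assumption 2 gives

$$r_0\le rn^{-\epsilon/2},\qquad\sqrt r\le hn^{-\epsilon},\qquad h^s\le r^{3/2},\qquad\delta_n\le2n^{-1/2-\epsilon/2}.\tag{8}$$

Let $\mathbb B=\{|x|\le(\log n)^2\}$ and $\bar f=f+r$. Near $\mathbb B$, $|\nabla\log\bar f|\le Ar^{-1/s}=o(1/h)$. So $\bar f$ changes by a factor $1+o(1)$ over distances $O(h)$. The same holds for $f$ on $\{f\ge r/4\}\subset\mathbb B$. By Assumption 1, $\lambda\le\mathsf pf^{1-1/s}$, and $\phi$, $W$, $\sqrt f$ have local Lipschitz constants at most $\mathsf e$.

Define

$$\Psi=f(\tau-F),\qquad\hat\Psi(x,y)=\frac1n\sum_iK_h(x-X_i)(\tau-\mathbf 1\{Y_i\le y\}).$$

Put $\xi=\hat\Psi-\mathbb E\hat\Psi$, $\xi_0=\hat f-\mathbb E\hat f$, and $p(x,I)=\mathbb E\hat p(x,I)$. A function $g$ is *small* if it is $C^1$ in $x$ and, uniformly in $y$,

$$|g|+h|\nabla g|\le(\log n)^Cr\bar f^{1/2}\quad\text{on }\mathbb B.$$

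Let $u(x)=\inf_y\{|F-\tau|+|\nabla F|\}$, which has local Lipschitz constant at most $\mathsf p$. We use the cutoffs

$$\chi=\min\{1,(2-b_nu)_+\},\qquad\zeta=\sum_{k\ge1}\zeta_k,\qquad\zeta_k=(1-|\log_2(f/r)-k|)_+.$$

Thus $\zeta=0$ where $f\le r$ and $\zeta=1$ where $f\ge2r$. Only $O(\log n)$ of the $\zeta_k$ are nonzero, and each is $(1/h)$-Lipschitz. Let $\Lambda^H$ be the first term of (5), which is defined without Assumption 3. Put

$$\Lambda_n=\zeta(1-\chi)\Lambda^H,\qquad\mathcal F=\{\zeta\chi>0\},\qquad\rho=b_nr/\sqrt f,$$

and $I(x)=\big(Q(\tau-4\rho|x),Q(\tau+4\rho|x)\big]$.

A *linearization* is a triple of measurable functions $(m,q,D)$ on $\mathcal F$ with $0\le m\le2b_n$, $|q|\le b_n^2$, and

$$\sup_{|t|\le\rho}|Q(\tau+t|x)-Q(x)-tm|\le D,\qquad|Q(x+rv)-Q(x)-rq|\le D.\tag{9}$$

Moving $x$ by at most $r$ changes $F$ by at most $\mathsf pr\le\rho$. So the first inequality implies

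$$|Q(x+trv)-Q(x)|\le b_n^2r+D,\qquad0\le t\le1.\tag{10}$$

The *canonical* linearization takes $D$ to be the minimum over $m\in[0,2b_n]$ of the supremum in (9), and $m$ to be the smallest minimizer. It takes $q$ to be $(Q(x+rv)-Q(x))/r$ truncated at $\pm b_n^2$. By (10), it satisfies (9). For any linearization, put

$$N=\int_{\mathcal F}\big\{fD+r_0^2(1+p(x,I(x)))^{1/2}\big\}\,dx.$$

**LEMMA 1 (First step).** *The biases of $\hat f$ and $\hat\Psi$ are at most*

$$\bar b(x)=Ch^{s-d}\int_{B(x,h)}(A+\sqrt fM),$$

*and $\int_{\mathbb B}\bar b\lesssim h^s$. With probability tending to one uniformly over $\mathcal P(C_0)$, the following hold. The functions $\hat f$ and $\hat\Psi$ vanish off $\mathbb B$. The functions $\xi$, $\xi_0$, $\hat\Psi-\Psi$, and $\hat f-f$ are small. For all $x\in\mathbb B$ and $I=(y,y']$,*

$$|\xi(x,y')-\xi(x,y)|\lesssim r_0^2(1+p(x,I))^{1/2},\qquad1+p(x,I)\lesssim1+\hat p(x,I)\lesssim1+p(x,I).$$

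*The same is true for the half sample.*

**LEMMA 2 (Contour sets).** *Let $\Gamma\ge2$ and $h\le1$. Let $a$ be $(1/h)$-Lipschitz, with $|a|\le1$, and supported in a ball of radius at most $\Gamma$. Let $g\in C^2$ have first and second derivatives bounded by $\Gamma$ within distance one of that ball, with $|g|+|\nabla g|\ge1/\Gamma$ on $\{a\ne0\}$. Suppose $|e|+h|\nabla e|\le\varrho$ within distance $h$ of $\{a\ne0\}$. There is $C=C(d)$ such that, if $\varrho\le h/(C\Gamma^3)$,*

$$\Big|\int a\big(\mathbf 1\{g+e>0\}-\mathbf 1\{g>0\}\big)dx-\int_{g=0}\frac{ae}{|\nabla g|}\,d\mathcal H^{d-1}\Big|\le C\Gamma^C\varrho^2/h.$$

A measure on $S$ has *size* $\Theta\ge1$ if its $x$-marginal gives each ball $B(z,t)$, $t\le1$, mass at most $\Theta\,\mathsf p(z)t^{d-1}$.

**LEMMA 3 (Geometry).**

*(a) If $(x,y),(x',y')\in S$ and $|x-x'|\le1$, then $|\nabla F(y|x)-\nabla F(y'|x')|\le\mathsf p(x)|x-x'|^{1/2}$. In particular, $\nabla F(y|x)=\nabla F(Q(x)|x)$ on $S$.*

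*(b) $\Lambda_n$ has size $b_n^2$.*

*(c) Under Assumption 3, $\Lambda$ has size one. Moreover, let $x\in\mathbb B$ and $u(x)\le4/b_n$. For $|t|\le1/b_n$ and $|x'-x|\le h$, the function $Q(\tau+t|x')$ is $C^2$ in $(t,x')$ with derivatives bounded by $\mathsf p(x)$, and $f_Y(Q(\tau+t|x)|x')\le A(x)$. Over the set of such $x$, $\Lambda$ is the image of $dx/f_Y(Q(x)|x)$ under $x\mapsto(x,Q(x))$.*

**LEMMA 4 (Expansion).** *Let $\Delta(x,y)$ and $\Delta_0(x)$ be measurable and small. Let $\tilde w$ be $w$ with $f$ replaced by $f+\Delta_0$. Let $|\tilde Q|\le b_n$, with*

$$\tilde Q(x)=-b_n+\int_{-b_n}^{b_n}\mathbf 1\{\Psi+\Delta>0\}\,dy\quad\text{where }f\ge r.$$

*Let $\omega(x)$ be the oscillation of $\Delta(x,\cdot)$ on $[Q(\tau-4\rho|x),Q(\tau+4\rho|x)]$. For any linearization,*

$$\Big|-\int_{\mathbb B}\tilde Q\,\partial\tilde w-\beta-L(\Delta,\Delta_0)\Big|\le\int\zeta\chi|\phi|m\omega\,dx+\tilde O\Big(\frac{r^2}h+\int_{\mathcal F}fD\Big),$$

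*where*

$$L(\Delta,\Delta_0)=\int(\phi\Delta+\gamma\Delta_0)\,d\Lambda_n+\int\zeta\chi\big\{\phi m\Delta(x,Q(x))+k_WWq\Delta_0\big\}dx.$$

**LEMMA 5 (Variance).** *Define $\mu$, $\nu$, $\mathcal E$, $\psi_h$, and $\sigma_h$ by (6) and (7), using any measure on $S$ of size $\Theta$ in place of $\Lambda$.*

*(a) $|\psi_h|\le C\Theta/h$ and $\mathcal E(h)\le C\Theta^2/h$. For fixed $t>0$, $\mathcal E(th)\asymp\mathcal E(h)$ with constants depending on $t$.*

*(b) $\Theta+\sigma_h\asymp\Theta+\mathcal E(h)^{1/2}$, and $\int\lambda\bar b\,d\mu\le Ch^s(\Theta+\sigma_h)$.*

*(c) For a fixed measure, the conclusions of Theorem 2(b) hold.*

**LEMMA 6 (Allowance).** *On the event of Lemma 1, the canonical linearization satisfies $N\lesssim\hat N+h^s+\delta_n$. Under Assumption 3, also $\hat N\lesssim h^s+\delta_n$.*

### A. Proofs of Theorems 1–3

Two steps are common to Theorems 1 and 2.

*Step 1 (Representation).* Work on the event of Lemma 1, and apply Lemma 4 with $\Delta=\hat\Psi-\Psi$ and $\Delta_0=\hat f-f$. Then $\omega\le2\bar b+\tilde O\big(r_0^2(1+p(x,I(x)))^{1/2}\big)$.

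We have $L(\xi,\xi_0)=(\mathbb P_n-P)\psi$ with $\psi=\psi^H+\psi^V$. Here $\psi^H$ is (7) with $\Lambda_n$ in place of $\Lambda$. The function $\psi^V$ comes from the second integral in $L$, and $|\psi^V|\lesssim1$. Bounding the biases by $\bar b$ gives

$$|\hat\beta-\beta-(\mathbb P_n-P)\psi|\le C\int\lambda\bar b\,d\Lambda_n+C\int\zeta\chi(|\phi|m+|Wq|)\bar b\,dx+\tilde O(\delta_n+N).\tag{11}$$

The half sample obeys (11) with its own empirical measure, the same $\psi$, and the same nonrandom right side.

*Step 2 (Critical value).* Let $\sigma^2=\operatorname{Var}\psi$ and $\|\psi\|_\infty=o(\sigma\sqrt n)$. Suppose that both samples have representation error at most $E_n+o(\sigma/\sqrt n)$ with probability tending to one, where $E_n$ is nonrandom.

Lindeberg's theorem gives $\sqrt n(\mathbb P_n-P)\psi/\sigma\Rightarrow\mathcal N(0,1)$. Let $\varsigma_i=1$ if observation $i$ is kept and $\varsigma_i=-1$ otherwise, and let $\bar\psi_i=\psi(Z_i)-P\psi$. The half sample has $n/2+O_p(\sqrt n)$ observations. Therefore

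$$\Big|\hat\beta^*-\hat\beta-\frac1n\sum_i\varsigma_i\bar\psi_i\Big|\le2E_n+o_p(\sigma/\sqrt n).$$

By Markov's inequality, this bound also holds conditionally on the data, in probability. Chebyshev's inequality gives $\sum\bar\psi_i^2/(n\sigma^2)\to_p1$. Lindeberg's theorem, applied conditionally, then yields

$$\big|\hat c-z_{1-\alpha/2}\,\sigma/\sqrt n\big|\le2E_n+o_p(\sigma/\sqrt n).\tag{12}$$

**Proof of Theorem 1.** Take any sequence of laws in $\mathcal P(C_0)$ and use the canonical linearization. Apply Lemma 5 to $\Lambda_n$, with $\Theta=b_n^2$. Since $|\psi^V|\lesssim1$, we get $|\psi|\lesssim1/h$, and the right side of (11) is at most

$$Ch^s\sigma+E_n,\qquad E_n=b_n^C(h^s+\delta_n+N).$$

Here $h^s\sigma=o(\sigma/\sqrt n)$. Lemma 6 and $h^s\le n^{-1/2}a_n^{-2}$ show that, with probability tending to one,

$$3E_n\le a_n\hat N+o\big(1/(a_n\sqrt n)\big).$$

Passing to subsequences, it suffices to treat two cases. If $\sigma\le a_n^{-2}$, then $(\mathbb P_n-P)\psi=o_p(1/(a_n\sqrt n))$, and coverage tends to one.

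If $\sigma>a_n^{-2}$, then Step 2 applies by (8). By (12), the half-length of $CI$ is at least $(z_{1-\alpha/2}+o_p(1))\sigma/\sqrt n+E_n$. Also $|\hat\beta-\beta|\le|(\mathbb P_n-P)\psi|+E_n+o(\sigma/\sqrt n)$. So coverage is at least $1-\alpha-o(1)$. ∎

**Proof of Theorem 2.** By Lemma 3(c), we may use the linearization with $m=1/f_Y(Q(x)|x)$, $q=\partial Q$, and $D\lesssim\rho^2$. Also $p(x,I(x))\lesssim nh^df\rho\lesssim r/r_0^2$. Hence $N\lesssim\delta_n$. Since $k_WWq=\gamma m$,

$$L(\Delta,\Delta_0)=\int\zeta(\phi\Delta+\gamma\Delta_0)\,d\Lambda.\tag{13}$$

By Lemma 5(b), the right side of (11) is at most $Ch^s(1+\sigma_h)+\tilde O(\delta_n)$.

Removing $\zeta$ from $L(\xi,\xi_0)$ costs $\tilde O(\delta_n)$. Indeed, on $\mathbb B\cap\{f\le2r\}$ we have $\lambda\lesssim r/h$ and $|\xi|+|\xi_0|\lesssim r$. Off $\mathbb B$, the functions $\xi$ and $\xi_0$ are bounded, and $\int_{\mathbb B^c}\lambda\,d\mu=o(1/n)$. With Lemma 5 and (8), this proves (a) and (b).

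For (c), apply Step 2 with $\psi=\psi_h$ and $E_n=0$. If $nh^{2s}\le a_n^{-4}$, Lemma 6 gives $a_n\hat N=o_p(n^{-1/2})$. ∎

**Proof of Theorem 3.** (a) By Theorem 2(a) and Chebyshev's inequality, it suffices to show that $\sigma_{h_n}(P')\le C\sqrt nR_n$ on $\mathcal U_n$.

Consider the estimator with bandwidth $th_n$ for a small fixed $t$, and put $\sigma'=\sigma_{th_n}(P')$. By Lemma 5, it suffices to bound $\sigma'$, and we may assume $\sigma'\ge1$. If $t$ is small enough, Theorem 2(a) shows that, under $P'$, the statistic $\sqrt n(\hat\beta-\beta(P'))/\sigma'$ is within $0.1+o_p(1)$ of an asymptotically standard normal variable.

Under $P$, the same statistic lies in a nonrandom interval of length $C\sqrt nR_n/\sigma'$ with probability at least $0.9$. Under $P'$ it therefore does so with probability at least $0.4$. The normal density is below $0.4$, so $C\sqrt nR_n/\sigma'+0.2\ge1-o(1)$. This is the required bound.

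(b) Let $h=h_n$. For smooth functions $\theta_1(x)$ and $\theta_2(x)$, define $P'$ by

$$F'=F-\theta_1F(1-F),\qquad f'=f(1+\theta_2)/c',\qquad c'=1+\int f\theta_2.$$

*The case $\nu\notin L^2$.* Here $\mathcal E(h)\to\infty$. Take a smooth $k$ with $\mathbf 1_{B(0,1)}\le k\le\mathbf 1_{B(0,2)}$ and a small $\eta_0>0$. Put

$$c_n=\eta_0(n\mathcal E(h))^{-1/2},\qquad\theta_1=c_nk_h*(\zeta\phi\mu),\qquad\theta_2=c_nk_h*(\zeta\gamma\mu).$$

The envelope $\bar\theta(x)=c_nh^{-d}\int_{B(x,2h)}\zeta\lambda\,d\mu$ is supported in $\{f\ge r/2\}$. By local constancy of $f$ and Lemmas 3(c) and 5(a),

$$|D^j\theta_i|\le Ch^{-j}\bar\theta\quad(j\le s),\qquad\bar\theta\le Cn^{-1/2}/h,\qquad\int f\bar\theta^2\le C\eta_0^2/n.\tag{14}$$

*Distance.* The map $t\mapsto t-\theta_1t(1-t)$ fixes $0$ and $1$ and has slope within $|\theta_1|$ of one. So $F'$ is a distribution function whose likelihood ratio with respect to $F$ is within $|\theta_1|$ of one. Also $|c'-1|\le C\eta_0/\sqrt n$. The chi-square divergence of $P'$ from $P$ is thus at most $C\eta_0^2/n$. Hence $\mathrm{TV}(P'^n,P^n)\le\eta$ for small $\eta_0$.

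*Membership.* The $\theta_i$ vanish off $\mathbb B$, and their derivatives up to order two are $O(n^{-1/2}h^{-3})=O(n^{-1/8})$. So Assumptions 1(i), (iii), (iv) and 3 hold with $2C_0$.

For 1(ii), use Leibniz's rule. A derivative falling on $\theta_i$ costs a factor $C/h$. One falling on $f$ or $F$ costs at most $\mathsf pf^{-1/s}=o(1/h)$ on the support of $\bar\theta$. Every term containing some $\theta_i$ is therefore at most $Cfh^{-s}\bar\theta$. By (14), $\|\sqrt fh^{-s}\bar\theta\|_{L^2}\le C\eta_0$. Thus $P'\in\mathcal R(2C_0)$ for small $\eta_0$.

*Separation.* Apply Lemma 4 with $\Delta=f\theta_1F(1-F)$, $\Delta_0=f\theta_2$, and the linearization of the preceding proof. Both functions are small, and $\omega\lesssim f\bar\theta\rho\lesssim r^2$. By (13),

$$c'^{\,k_W}\beta(P')-\beta(P)=\int\zeta f\{\tau(1-\tau)\phi\theta_1+\gamma\theta_2\}\,d\mu+o(n^{-1/2}).\tag{15}$$

Let $G=(\sqrt{\tau(1-\tau)}\,\phi,\gamma)$, so that $|G|=\lambda$. The integral in (15) equals

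$$c_n\iint k_h(x-x')\,\zeta(x)\zeta(x')f(x)\,G(x)\cdot G(x')\,\mu(dx)\mu(dx').$$

By Lemma 3(a), on the range of integration,

$$G(x)\cdot G(x')\ge\lambda(x)\lambda(x')-\tfrac12|G(x)-G(x')|^2\ge\lambda(x)\lambda(x')-\mathsf e(x)h.$$

The term $\mathsf e(x)h$ contributes at most $Cc_n$, because $\Lambda$ has size one. Pairs with $\zeta(x)\zeta(x')<1$ contribute at most $Cr/h$ to $\mathcal E(h)$. The integral is therefore at least $c_n(\mathcal E(h)/2-C)$. Since $c'=1+O(n^{-1/2})$ and $\mathcal E(h)\to\infty$, we obtain $\beta(P')-\beta(P)\ge cR_n$.

*The case $\nu\in L^2$.* Now $R_n\asymp n^{-1/2}$. There are $\theta_i^0\in C_c^\infty(\{f>0\})$ with

$$\int f\theta_2^0=0,\qquad\int f\{\tau(1-\tau)\phi\theta_1^0+\gamma\theta_2^0\}m_0\,dx>0.$$

Otherwise $\phi m_0$ would vanish and $\gamma m_0$ would be constant almost everywhere on $\{f>0\}$, and $P$ would be degenerate. Take $\theta_i=\eta_0n^{-1/2}\theta_i^0$. Then (14) holds with $\bar\theta=C\eta_0n^{-1/2}$ on their supports. The same distance and membership arguments apply, and (15) gives the separation.

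The bound for estimators follows from Le Cam's two-point inequality. The last assertion follows because, by Lemma 5, $\mathcal E(h)$ is bounded if $\nu\in L^2$ and diverges otherwise. ∎

### B. Proof of Proposition 1

We use the following case of the quantitative Sard theorem of Yomdin (1983). Let $G$ be $C^l$ on the unit ball of $\mathbb R^j$, $l>j$, with $l$th derivatives bounded by one. For $\varepsilon\le1$, the set $G(\{|\nabla G|\le\varepsilon\})$ can be covered by $C(j,l)\varepsilon^{-j/l}$ intervals of length $\varepsilon$.

For an integer $t$, consider each $F_I$ with $I$ meeting $[-t,t]$, and its restrictions to $y$ equal to an endpoint of $I$ in $[-t,t]$. There are at most $Ct^C$ such functions $G$. Call $\tau$ *$t$-bad* if, for one of them, $|G-\tau|$ and the norm of the full gradient of $G$ are both at most $t^{-k}$ at some point of the ball of radius $t$.

Rescale that ball and apply Yomdin's bound with $l=d+2$. The $t$-bad levels have measure at most $Ct^{C-k/(d+2)}$, where $C$ does not depend on $k$. Fix $k$ so that these bounds are summable. By the Borel–Cantelli lemma, almost every $\tau$ is $t$-bad for no $t\ge t_0(\tau)$.

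Fix such a $\tau$, and let Assumption 1(iii) hold with envelope $A$. Given $x$, take an integer $t\le\mathsf p(x)$ exceeding both $t_0$ and $|x|+A(x)+2$. Suppose

$$|F(y|x)-\tau|+|\nabla F(y|x)|\le\min\{1/A(x),\,t^{-k}/8\}.$$

Then $|y|\le A(x)$. By right-continuity, $F(y|\cdot)=F_I(\cdot,y)$, where $y$ lies in $I$ or is its left endpoint. On a ball of radius $1/\mathsf p(x)$ around $(x,y)$, the function $F_I$ and its gradient vary by at most $t^{-k}/8$.

This ball cannot reach an endpoint of $I$, because the corresponding restriction would make $\tau$ $t$-bad. So $F=F_I$ on the ball. Since $\tau$ is not $t$-bad, the full gradient at $(x,y)$ exceeds $t^{-k}$ in norm. Hence $f_Y\ge t^{-k}/2$ on the ball. All these bounds are polynomial in $1+|x|$, which gives Assumption 3. ∎

### C. Proofs of Lemmas

**Proof of Lemma 1.** If $l\ge d$ and $g\in C^l$, there is a polynomial of degree below $l$ that approximates $g$ uniformly on $B(x,h)$ with error at most $Ch^{l-d}\int_{B(x,h)}|D^lg|$ (Brenner and Scott, 2008, Proposition 4.3.2). The kernel reproduces polynomials of degree below $s$.

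Apply this to $f$ and $\Psi$ with $l=s$, and to their gradients with $l=s-1\ge d$. The biases are at most $\bar b$, and their gradients are at most $\bar b/h$. On $\mathbb B$, the Cauchy–Schwarz inequality gives $\bar b\le C(h^sA+h^{s-d/2}\bar f^{1/2})$. So the biases are small by (8). Fubini's theorem gives $\int_{\mathbb B}\bar b\lesssim h^s$.

By the tail bound, $\max_i|X_i|\le(\log n)^2-1$ with probability tending to one. Next consider the functions $g(Z)=J((x-X)/h)\mathbf 1\{Y\in I\}$. Here $x\in\mathbb B$, $I$ is an interval, and $J$ is $K$, a partial derivative of $K$, or the indicator of the unit ball.

This class is covered by $n^C$ uniformly bounded brackets of $L^1(P)$ length $C/n$. To construct them, use a grid of mesh $n^{-3}$ in $x$ and intervals with open or closed endpoints at the $j/n$ quantiles of $Y$. Bernstein's inequality and a union bound over the brackets give, with probability tending to one and simultaneously for all $g$,

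$$|(\mathbb P_n-P)g|\le C\big\{(P|g|\log n/n)^{1/2}+\log n/n\big\}.$$

Since $nP|g|\le Cp(x,I)\le Cnh^d\bar f(x)$, the remaining claims follow. Given the selection, the half sample is i.i.d., and it has at least $n/3$ observations with probability tending to one. The same argument applies to it. ∎

**Proof of Lemma 2.** Put $c_0=1/(4d\Gamma)$, $v_j=(|\partial_jg|-c_0)_+$, and $a_j=av_j/\max(c_0,\sum_iv_i)$. Both integrands vanish unless $a\ne0$ and $|g|\le\varrho$. At such points $|\nabla g|\ge1/(2\Gamma)$, so $\sum_ja_j=a$. It suffices to treat one $a_j$, whose Lipschitz constant is at most $C\Gamma^2/h$.

Restrict all functions to a line parallel to the $j$th axis. Suppose $a_j(t)\ne0$ and $|g(t)|\le\varrho$. Then $|g'|\ge c_0/2$ within distance $c_0/(2\Gamma)$ of $t$. So $g$ has a zero $t_0$ within distance $\ell=2\varrho/c_0$ of $t$. Distinct zeros obtained in this way are at least $c_0/(4\Gamma)$ apart. There are at most $C\Gamma^3$ of them, and the intervals $[t_0-\ell,t_0+\ell]$ are disjoint.

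On one such interval, $g+e$ differs from $g'(t_0)(t-t_0)+e(t_0)$ by at most $\Gamma\ell^2+\ell\varrho/h$. The signs of these two functions thus differ on a set of length at most $C\Gamma^C\varrho^2/h$. Replacing $a_j$ by $a_j(t_0)$ costs the same order. The function $g$ has the sign of $g'(t_0)(t-t_0)$. After these replacements, the integral over the interval is exactly $a_j(t_0)e(t_0)/|g'(t_0)|$.

Sum over the zeros and integrate over the lines. The area formula turns the sum into $\int_{g=0}a_je/|\nabla g|\,d\mathcal H^{d-1}$. ∎

**Proof of Lemma 3.** (a) We use the argument of Glaeser's inequality. By monotonicity in $y$, one of the functions $g=\pm\{F(y'|\cdot)-F(y|\cdot)\}$ is nonnegative. It satisfies $g(x)\le\mathsf p|x-x'|$. Taylor's formula gives $0\le g(x)-t|\nabla g(x)|+\mathsf pt^2$ for $0<t\le1$. Take $t=|x-x'|^{1/2}$, or let $t\to0$ if $x=x'$. The bound on $D^2F$ completes the estimate. Finally, $(x,y)\in S$ implies $(x,Q(x))\in S$.

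(b) Let $\Gamma\ge1$, and consider the part of $\Lambda^H$ over $B(z,t)$ where $|\nabla F|\ge1/\Gamma$. There $|y|\le\mathsf p(z)$, and $|\partial_jF|\ge1/(d\Gamma)$ for some $j$. For fixed $y$, a line parallel to the $j$th axis contains at most $\mathsf p(z)\Gamma$ such points, by the bound on $D^2F$. In the area formula each has weight at most $d\Gamma$. This part therefore has mass at most $\mathsf p(z)\Gamma^2t^{d-1}$. Take $\Gamma=b_n$.

(c) Suppose $u(x)<A(x)^{-2}/4$, and choose $y$ with $|F-\tau|+|\nabla F|<A(x)^{-2}/4$. By Assumption 3, $F(\cdot|x)$ crosses $\tau$ within distance $1/(4A(x))$ of $y$, with slope at least $1/A(x)$. The implicit function theorem shows that $S$ is the graph of the $C^2$ function $Q$ over the open set of such $x$.

Since $|\nabla F|=f_Y|\nabla Q|$ on this graph, the coarea formula identifies (5) over this set with the image of $dx/f_Y$. Elsewhere on $S$ we have $|\nabla F|\ge A^{-2}/4$, and the bound in (b) applies with $\Gamma=\mathsf p(z)$. So $\Lambda$ has size one.

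On $\mathbb B$, both $1/b_n$ and $h$ are smaller than any fixed power of $1/A$. The quantiles in the statement therefore stay inside the ball of Assumption 3, and implicit differentiation gives the bounds. ∎

**Proof of Lemma 4.** We first record a monotonicity inequality. Fix $x$ with $f(x)\ge r/4$ and put $e(y)=\Delta(x,y)/f(x)$, so that $|e|\le\rho$. Let $\rho\le\varrho\lesssim\sqrt r$. Let $e_-$ and $e_+$ be the infimum and supremum of $e$ on $[Q(\tau-2\varrho|x),Q(\tau+2\varrho|x)]$. For $|t|\le\varrho$,

$$Q(\tau+t+e_-|x)\le-b_n+\int_{-b_n}^{b_n}\mathbf 1\{F(y|x)<\tau+t+e(y)\}\,dy\le Q(\tau+t+e_+|x).\tag{16}$$

Indeed, outside that interval the indicator is the same for every value of $e(y)$ in $[-\rho,\rho]$. Inside, it is monotone in $e(y)$. All these quantiles lie in $[-b_n,b_n]$ by Assumption 1(iii).

The integral defining $\beta$ is $o(1/n)$ off $\mathbb B$. So we must expand $T_1+T_2+T_3$, where

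$$T_1=\int_{\mathbb B}(\tilde Q-Q)f\phi,\qquad T_2=-\int_{\mathbb B}Q\,\partial(\tilde w-w),\qquad T_3=-\int_{\mathbb B}(\tilde Q-Q)\,\partial(\tilde w-w).$$

We use the partition $1=(1-\zeta)+\zeta(1-\chi)+\zeta\chi$.

*The term $T_1$.* Where $\zeta<1$, we have $|f\phi|\lesssim r^{2-1/s}\le r^2/h$.

For the second part of the partition, fix $y\in[-b_n,b_n]$ and $k$, and put $f_k=2^kr$. Apply Lemma 2 with $\Gamma=b_n$, $g=\tau-F(y|\cdot)$, $e=\Delta/f$, and $a$ proportional to $\zeta_k(1-\chi)f\phi$. The normalizing factor is $\tilde O(f_k)$. We may take $\varrho\lesssim r/\sqrt{f_k}$, which is admissible by (8). The error is $\tilde O(r^2/h)$. Summing over $k$ and integrating over $y$ gives $\int\phi\Delta\,d\Lambda_n+\tilde O(r^2/h)$.

For the third part, (16) with $t=0$ and $\varrho=2\rho$, together with (9), gives

$$\big|\tilde Q-Q-m\Delta(x,Q(x))/f\big|\le D+m\omega/f\quad\text{on }\mathcal F.$$

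Multiply by $\zeta\chi f|\phi|$ and integrate.

*The term $T_2$.* We have $\tilde w-w=H+(k_W-1)\Delta_0^2$ with $H=k_WW\Delta_0$, and $|H|+h|\nabla H|\lesssim r\bar f$. The gradients of $\Delta_0^2$ and $(1-\zeta)H$ are $\tilde O(r^2/h)$.

Write $Q=-b_n+\int_{-b_n}^{b_n}\mathbf 1\{F<\tau\}dy$ and apply the divergence theorem for each $y$. With Lemma 3(a), this gives

$$-\int Q\,\partial\{\zeta(1-\chi)H\}\,dx=\int\gamma\Delta_0\,d\Lambda_n.$$

For $a=\zeta\chi H$, differentiating $t\mapsto\int a(x-trv)Q(x)dx$ yields

$$-\int Q\,\partial a=\int a\,\frac{Q(x+rv)-Q(x)}r\,dx+\int_0^1\!\!\int\{Q(x+trv)-Q(x)\}\,\partial a\,dx\,dt.$$

By (9) and (10), the right side is $\int aq\,dx+\tilde O(r^2/h+\int_{\mathcal F}fD)$.

*The term $T_3$.* Apply Lemma 2 as above, omitting $\phi$ and taking for $e$ the constants $\pm b_nr/\sqrt{f_k}$, which bound $\Delta/f$. This gives $\int\zeta(1-\chi)f|\tilde Q-Q|\lesssim r$. On $\mathcal F$ we have $|\tilde Q-Q|\le m\rho+D$. Where $\zeta<1$ we have $\bar f\le3r$. Hence $\int_{\mathbb B}\bar f|\tilde Q-Q|\lesssim r+\int_{\mathcal F}fD$. Since $|\partial(\tilde w-w)|\lesssim r\bar f/h$, it follows that $|T_3|\lesssim r^2/h+\int_{\mathcal F}fD$. ∎

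**Proof of Lemma 5.** (a) The first two bounds follow from $\lambda\le\mathsf e$ and the definition of size. By the Cauchy–Schwarz inequality, $h^d\mathcal E(th)$ is comparable to $\sum\nu(\square)^2$, where the sum runs over a grid of cubes of side $h$. Thus $\mathcal E(th)\asymp\mathcal E(h)$.

We also need that, for any bounded, compactly supported $J$ with $\int J\ne0$,

$$\|J_h*\nu\|_{L^2}^2\asymp\mathcal E(h).\tag{17}$$

The upper bound follows by expanding the square. For the lower bound, let $g$ be a product of Fejér kernels whose Fourier transform is supported where that of $J$ is bounded away from zero. Plancherel's identity gives

$$\|J_h*\nu\|_{L^2}^2\ge c\|g_h*\nu\|_{L^2}^2=c\iint(g*g)_h(x-x')\,\nu(dx)\nu(dx').$$

The function $g*g$ is continuous and positive, which proves (17).

(b) Write $Y=Q(U|X)$ with $U$ uniform and independent of $X$. Then $\mathbf 1\{Y\le y\}=\mathbf 1\{U\le F(y|X)\}$. Let $\|\cdot\|_U$ be the $L^2$ norm in $U$, and put

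$$H_x=\sqrt{f(x)}\,\{\phi(x)(\tau-\mathbf 1\{U\le\tau\})+\gamma(x)\},\qquad\|H_x\|_U=\sqrt{f(x)}\,\lambda(x).$$

Let $\mu_h(z)=h^{-d}\mu(B(z,h))$, and define $\nu_h$ likewise. For $(x,y)\in S$ and $|z-x|\le h$, we have $|F(y|z)-\tau|\le\mathsf p(z)h$. So, at $X=z$,

$$\Big\|\sqrt{f(z)}\,\psi_h-\int K_h(x-z)H_x\,\mu(dx)\Big\|_U\le\mathsf e(z)h\,\mu_h(z)+C\min\{1,\mathsf p(z)\sqrt h\}\,\nu_h(z).\tag{18}$$

The right side is at most $\mathsf e(z)\sqrt h\,\mu_h(z)$.

By Lemma 3(a), $\|H_x-H_{x'}\|_U\le\mathsf e(z)\sqrt h$ for points $x,x'\in B(z,h)$ in the projection of $S$. Compare each $H_x$ with one fixed $H_{x'}$. This shows that the norm of the integral in (18) differs from $|K_h*\nu(z)|$ by at most $\mathsf e(z)\sqrt h\,\mu_h(z)$.

Since $h\mu_h\le\Theta\mathsf p$, we have $\int\mathsf e^2h\mu_h^2\,dz\le C\Theta^2$. Also $|P\psi_h|\le C\Theta$. Therefore $\big|\sigma_h-\|K_h*\nu\|_{L^2}\big|\le C\Theta$, and (17) gives the first claim.

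For the second claim, Fubini's theorem and the Lipschitz bound on $\sqrt f$ give

$$\int\lambda\bar b\,d\mu\le Ch^s\Big\{\Theta+\int M(\nu_h+\mathsf e\,h\mu_h)\,dz\Big\}.$$

Now use the Cauchy–Schwarz inequality and (17).

(c) If $\mathcal E(h)$ is bounded along a sequence $h\to0$, then (17) and weak compactness give $\nu\in L^2$. Thus $\nu\notin L^2$ forces $\mathcal E(h)\to\infty$ and $\sigma_h\to\infty$.

If $\nu\in L^2$, then $\nu_h$ converges in $L^2$, so the right side of (18) tends to zero in $L^2(dz)$. Moreover, $K_h*(Hm_0)\to Hm_0$ in $L^2$ with respect to $z$ and $U$. For $\mu$-almost every $x$ we have $F(Q(x)|x)=\tau$, and then $\mathbf 1\{U\le\tau\}=\mathbf 1\{Y\le Q(x)\}$. Hence $\psi_h\to\psi_0$. ∎

**Proof of Lemma 6.** Smallness of $\hat f-f$ gives $\{\hat f\ge r/2\}\subset\{f\ge r/4\}$. On the latter set, $\kappa=\hat f/f\to1$ uniformly, and

$$F-\hat F=\{\hat\Psi-\Psi-(\tau-F)(\hat f-f)\}/\hat f.$$

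Thus $|\hat u-u|\lesssim\sqrt r/h\le n^{-\epsilon}$ there, and

$$\mathcal F\subset\hat{\mathcal F}\subset\{f\ge r/4,\ u\le4/b_n\}.$$

With $\Delta=\hat\Psi-\Psi$, the middle term of (16) is $\hat Q(\tau+t/\kappa|x)$. We suppress $x$ below.

*First claim.* Let $x\in\mathcal F$ and $\varrho=2\rho$. For $|t|\le\rho$, apply (16) at $t-e_+$ and at $t-e_-$ to get

$$\hat Q\big(\tau+(t-e_+)/\kappa\big)\le Q(\tau+t)\le\hat Q\big(\tau+(t-e_-)/\kappa\big).$$

The arguments of $\hat Q$ are within $\hat\rho$ of $\tau$. Use these bounds at $t$ and at $0$, with the admissible slope $\hat m/\kappa\le2b_n$. This gives

$$D\le2\hat D+2b_n(e_+-e_-).$$

By Lemma 1, $f(e_+-e_-)\lesssim\bar b+r_0^2(1+p(x,I(x)))^{1/2}$. Since $\kappa\hat\rho\ge5\rho$, (16) with $\varrho=\kappa\hat\rho$ gives $I(x)\subset\hat I(x)$. Hence $1+p(x,I(x))\lesssim1+\hat p(x,\hat I(x))$. Integration over $\mathcal F$ proves the claim.

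*Second claim.* Let Assumption 3 hold, let $x\in\hat{\mathcal F}$, and take $\varrho=\kappa\hat\rho\lesssim\rho$. By (16), the interval $I'=(Q(\tau-2\varrho),Q(\tau+2\varrho)]$ contains $\hat I(x)$. By Lemma 3(c), $p(x,I')\lesssim nh^df\rho\lesssim r/r_0^2$. Lemma 1 then gives

$$r_0^2\,\hat p(x,\hat I(x))^{1/2}\lesssim\delta_n,\qquad f(e_+-e_-)\lesssim\bar b+\delta_n.$$

Put $m=1/f_Y(Q(x)|x)$. By (16) and Taylor's formula, for $|t|\le\hat\rho$,

$$\big|\hat Q(\tau+t)-Q(\tau)-m(\kappa t+e_-)\big|\le E,\qquad E\lesssim\rho^2+e_+-e_-.$$

Since $m\kappa\le b_n$, it follows that $|\hat m-m\kappa|\le E/\hat\rho$ and $\hat D\le3E$. Thus $\hat f\hat D\lesssim\bar b+\delta_n$. Integration over $\hat{\mathcal F}$ proves the claim. ∎

## REFERENCES

Belloni, A., V. Chernozhukov, D. Chetverikov & I. Fernández-Val (2019) Conditional quantile processes based on series or many regressors. *Journal of Econometrics* 213, 4–29.

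Brenner, S. C. & L. R. Scott (2008) *The Mathematical Theory of Finite Element Methods*, 3rd ed. Springer.

Cai, T. T. & M. G. Low (2015) A framework for estimation of convex functions. *Statistica Sinica* 25, 423–456.

Chaudhuri, P., K. Doksum & A. Samarov (1997) On average derivative quantile regression. *Annals of Statistics* 25, 715–744.

Chen, X. & W. Y. Gao (2026) Thin sets are not equally thin: Minimax learning of submanifold integrals. arXiv:2507.12673.

Chernozhukov, V., I. Fernández-Val & A. Galichon (2010) Quantile and probability curves without crossing. *Econometrica* 78, 1093–1125.

Chernozhukov, V., I. Fernández-Val & Y. Luo (2018) The sorted effects method: Discovering heterogeneous effects beyond their averages. *Econometrica* 86, 1911–1938.

Chernozhukov, V., I. Fernández-Val, B. Melly & K. Wüthrich (2020) Generic inference on quantile and quantile effect functions for discrete outcomes. *Journal of the American Statistical Association* 115, 123–137.

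Donoho, D. L. & R. C. Liu (1991) Geometrizing rates of convergence, II. *Annals of Statistics* 19, 633–667.

Geraci, M. & A. Farcomeni (2022) Mid-quantile regression for discrete responses. *Statistical Methods in Medical Research* 31, 821–838.

Hartigan, J. A. (1969) Using subsample values as typical values. *Journal of the American Statistical Association* 64, 1303–1317.

Horowitz, J. L. (1992) A smoothed maximum score estimator for the binary response model. *Econometrica* 60, 505–531.

Kim, J. & D. Pollard (1990) Cube root asymptotics. *Annals of Statistics* 18, 191–219.

Knight, K. (1998) Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics* 26, 755–770.

Lee, Y.-Y. (2022) Nonparametric weighted average quantile derivative. *Econometric Theory* 38, 497–535.

Machado, J. A. F. & J. M. C. Santos Silva (2005) Quantiles for counts. *Journal of the American Statistical Association* 100, 1226–1237.

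Manski, C. F. (1985) Semiparametric analysis of discrete response: Asymptotic properties of the maximum score estimator. *Journal of Econometrics* 27, 313–333.

Newey, W. K. & T. M. Stoker (1993) Efficiency of weighted average derivative estimators and index models. *Econometrica* 61, 1199–1223.

Powell, J. L., J. H. Stock & T. M. Stoker (1989) Semiparametric estimation of index coefficients. *Econometrica* 57, 1403–1430.

Qiao, W. (2021) Nonparametric estimation of surface integrals on level sets. *Bernoulli* 27, 155–191.

Van Dijcke, D. & K. Wüthrich (2026) IV regression with distribution-valued outcomes. arXiv:2605.28749.

Yomdin, Y. (1983) The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen* 264, 495–515.
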